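# Generalization of Hypergraph Neural Networks: The Exact Dependence on the Hypergraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for hypergraph neural networks deteriorate quickly as hypergraphs become denser. For UniGCN with $L$ propagation steps, the bound of Wang, Arce and Tong contains a power $(DRM)^{\Theta(L)}$ of three degree statistics. We determine the true dependence, including its leading constant. The hypergraph enters through a weighted count of its walks, which is below $(RM)^L$ for their model. Let $\kappa$ be this count times the product of the spectral norms of the weights, divided by the margin. For a fixed ReLU architecture with widths $d_0,\dots,d_L\ge2$, we prove a margin bound whose complexity has leading term $\frac P2\ln\kappa$, where $P=\sum_l d_l(d_{l-1}-1)$. The coefficient $P/2$ is optimal for every such architecture, already on disjoint copies of any prescribed hypergraph. This gives a sharp sample-size threshold for generalization and the asymptotically exact minimax error. A companion PAC-Bayes bound covers small $\kappa$, high-dimensional features and non-homogeneous activations.

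## 1 Introduction

Coauthorship, group conversations and shared purchases each relate many objects at once. Hypergraph neural networks (HyperGNNs) learn from such data by passing messages between nodes and hyperedges [6, 17]. Hyperedges can be large, and a node can lie in many of them. It is therefore natural to ask how much training data this structure costs.

Wang, Arce and Tong [29] studied this question through PAC-Bayes margin bounds. For UniGCN with $L$ propagation steps and width $h$, their main theorem states that

$$
\mathcal L_{\mathcal D}\le \mathcal L_{S,\gamma}+O\left(\sqrt{\frac{L^2B^2h\ln(Lh)\,(DRM)^{L}\,\mathcal W_1\mathcal W_2+\ln(mL/\delta)}{\gamma^2m}}\right). \tag{1}
$$

Here $D,R,M$ are degree statistics, $B$ bounds the features, and $\mathcal W_1,\mathcal W_2$ depend on the weights. Their perturbation lemma supports (1) with the factor $(DRM)^{2L}$, and Remark 3 shows that the printed exponent $L$ is not valid in general. With either exponent, the bound is polynomial in the statistics and exponential in the depth.

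We show that, for a fixed ReLU architecture, the leading cost of the hypergraph is an additive term $\frac12PL\ln(RM)$, and that its coefficient cannot be lowered. A logarithmic bound can be expected from discretizing the weights, but discretization pays at least twice the correct amount. The saving comes from a second-order property: as a function of its weights, a HyperGNN is a difference of convex functions whose size is controlled by a count of walks.

Our contributions are as follows.

- We prove a margin bound with leading complexity $\frac P2\ln\kappa$ (Theorem 2). It makes no assumption on degrees, hyperedge sizes or feature norms.
- We show that this term is exact for every pair of empirical and true errors (Theorem 3), and we determine the minimax error up to a factor $1+o(1)$ (Theorem 4).
- We give a PAC-Bayes bound for Lipschitz activations that is at most quadratic in $\kappa$, whatever the feature dimension, and logarithmic for large $\kappa$ (Theorem 1).
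- We find the worst-case walk count of UniGCN. The statistic $D$ drops out for the model of [29], and all three statistics drop out for the original propagation rule of [17].

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, with proof sketches. Section 5 lists what remains open. Complete proofs are in the appendix.

## 2 Related Works

**Generalization of GNNs and HyperGNNs.** The analysis in [29] descends from Neyshabur et al. [24] and Liao et al. [20]. For graphs, Ju et al. [18] and Sun and Lin [28] replace powers of the degree by powers of the spectral norm of the propagation matrix $T$. The closest antecedent of our walk count is the factor $\frac1N\|T^L\mathbf 1\|_2^2$ of Yi [31], which is derived from a first-order expansion in the weights. All these bounds are polynomial in their structural factor.

**Counting parameters.** Covering the parameter space moves Lipschitz constants inside a logarithm [22], and has been applied to graph networks [11, 19]. Such a cover spends $\ln\kappa$ on every parameter. Bartlett, Maiorov and Meir [3] instead partition the parameter space into regions on which a network is exactly polynomial, and count sign patterns in each region. For HyperGNNs the number of these regions grows with the number of nodes. Our partition is approximate, and its size does not depend on that number.

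**Dependence on the width.** Shamir [27] obtains a width-free bound for feedforward networks that is quartic in the inverse normalized accuracy. The first-order bound stated in [31] has the number of classes in place of the width. Our subject is the dependence on the hypergraph and the margin, and our bounds retain the width.

**Techniques.** The calculus of differences of convex functions goes back to Hartman [14], and has been used for training networks [2]. Our partition adapts the approximation of convex bodies by Dudley [8] and by Bronshtein and Ivanov [5]. Our lower bound reads weights from the kinks of a network, as Rolnick and Kording do [25]. Its rank computation is a bias-free counterpart of the theorem of Grillo and Montúfar [13] that architectures of width at least two attain their expected functional dimension. We prove the version we need directly. Choosing the prior variance from a grid is standard [9], and squared errors are also accumulated across layers in [27].

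## 3 Preliminaries

### 3.1 Hypergraphs

We keep the notation of [29]. A hypergraph $\mathcal G$ has $N$ nodes, and $\mathcal N_i$ is the set of other nodes that share a hyperedge with node $i$. We write $D=\max_i|\mathcal N_i|$, $M$ for the largest size of a hyperedge, and $R$ for the largest number of hyperedges through a node.

An input is $A=(\mathcal G,X)$, where the rows of $X$ are features in $\mathbb R^d$. Hyperedge features, when present, are further rows of $X$. The column vector of the Euclidean norms of the rows is $|X|$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.2 Hypergraph classification

The sample $S$ consists of $m$ independent pairs $(A,y)\sim\mathcal D$, with $y\in[C]$ and $C\ge2$. A classifier $f_w$ has margin

$$\mu_w(A,y)=f_w(A)[y]-\max_{j\ne y}f_w(A)[j].$$

Its true error is $\mathcal L_{\mathcal D}=\Pr_{\mathcal D}(\mu_w\le0)$. Its margin loss $\mathcal L_{S,\gamma}$ is the fraction of $S$ on which $\mu_w\le\gamma$.

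Let $\mathrm{kl}(a\|b)$ be the relative entropy between Bernoulli laws. Put $\mathrm{kl}_+(a\|b)=\mathrm{kl}(a\|b)$ if $a<b$, and $0$ otherwise. This function is nonincreasing in $a$ and nondecreasing in $b$. We make the usual measurability assumptions.

## 4 Generalization performance of HyperGNNs

### 4.1 The analytical framework

We consider networks of the form

$$
H^{(0)}=X,\qquad H^{(l)}=\sigma\big(T_lH^{(l-1)}W^{(l)}\big)\ \ (l\in[L]),\qquad f_w(A)=T_{L+1}H^{(L)}W^{(L+1)}. \tag{2}
$$

The matrices $T_l$ depend only on $\mathcal G$ and have nonnegative entries, and $T_{L+1}$ is a single row. The activation $\sigma$ acts entrywise, is 1-Lipschitz and vanishes at zero. The weights are $W^{(l)}\in\mathbb R^{d_{l-1}\times d_l}$, with $d_0=d$ and $d_{L+1}=C$. Set

$$
h=\max_{l\ge1}d_l,\qquad r_l=\frac{\|W^{(l)}\|_F^2}{\|W^{(l)}\|^2},\qquad \mathcal W_1=\prod_{l=1}^{L+1}\|W^{(l)}\|^2,\qquad \mathcal W_2=\sum_{l=1}^{L+1}r_l .
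$$

**Definition 1 (Walk mass).** The walk masses of an input and of a hypergraph are

$$\omega(A)=T_{L+1}T_L\cdots T_1|X|,\qquad \omega(\mathcal G)=T_{L+1}T_L\cdots T_1\mathbf 1 .$$

Induction over the layers gives $\|f_w(A)\|\le\omega(A)\sqrt{\mathcal W_1}$. We therefore measure each margin in units of its own input. For $\theta>0$, let $\mathcal L_S^\theta$ be the fraction of $S$ on which $\mu_w(A,y)\le\theta\,\omega(A)$.

This recovers the usual margin loss. If all features have norm at most $B$ and all hypergraphs satisfy $\omega(\mathcal G)\le\bar\omega$, then

$$\mathcal L_S^{\theta}\le\mathcal L_{S,\gamma}\qquad\text{for }\theta=\gamma/(B\bar\omega). \tag{3}$$

### 4.2 Lipschitz activations

We first bound the effect of Gaussian noise in the weights.

**Lemma 1.** Let $p\ge2$. Let $u$ add independent $N(0,\tau_l^2)$ noise to the entries of each $W^{(l)}\neq0$, and put $\eta_l=(d_l+p)\tau_l^2/\|W^{(l)}\|^2$. For every input $A$,

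$$\big(\mathbb E\|f_{w+u}(A)-f_w(A)\|^p\big)^{2/p}\le\omega(A)^2\,\mathcal W_1\Big(\prod_{l=1}^{L+1}(1+\eta_l)-1\Big).$$

*Proof sketch.* We keep a separate error bound at every node. The vector of these bounds is propagated by the matrices $T_l$, so no maximum over nodes is ever taken. The noise in each layer is centered, so its contributions add in squares.

**Theorem 1.** Fix $\theta>0$, $\delta\in(0,1)$ and $m\ge8$. With probability at least $1-\delta$, every $w$ with nonzero layers satisfies

$$
\mathcal L_{\mathcal D}\le\mathcal L_S^\theta+O\Big(\sqrt{\mathcal L_S^\theta\,\varepsilon}+\varepsilon\Big),\qquad \varepsilon=\frac{\mathcal C+\Lambda+\ln(m/\delta)}m .
$$

Here $\Lambda=\sum_{l\le L}\ln\big(1+\big|\ln\|W^{(l)}\|\big|\big)$ and, with $\kappa=\sqrt{\mathcal W_1}/\theta$,

$$
\mathcal C=\inf_{\alpha}\sum_{l=1}^{L+1}d_{l-1}d_l\ln\Big(1+\frac{\kappa^2(d_l+\ln m)\,r_l}{\alpha_l\,d_{l-1}d_l}\Big)\le (L+1)(h+\ln m)\,\kappa^2\,\mathcal W_2 .
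$$

The infimum is over positive probability vectors, and the implied constant is absolute. For ReLU, the term $\Lambda$ can be omitted.

*Proof sketch.* Lemma 1 determines how much noise the margin tolerates. A prior that is wider than this noise then gives a logarithmic KL divergence.

### 4.3 ReLU activation

From now on, $\sigma$ is the ReLU and $d_0,\dots,d_L\ge2$. Define

$$P=\sum_{l=1}^Ld_l(d_{l-1}-1),\qquad P'=P+d_LC,\qquad \bar h=\max(h,d).$$

Thus $P$ counts the degrees of freedom in the directions of the hidden neurons. Their lengths and the readout will not contribute to the leading term.

**Lemma 2.** Fix $\theta>0$, $\kappa\ge1$ and labeled inputs $(A_i,y_i)_{i\in[n]}$. There is a set $\mathcal V\subseteq\{0,1\}^n$ with

$$\ln|\mathcal V|\le\frac P2\ln\kappa+O\big(P'(L\ln\bar h+\ln n)\big)$$

such that every $w$ with $\sqrt{\mathcal W_1}\le\kappa\theta$ has some $v\in\mathcal V$ satisfying

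$$\mathbb 1[\mu_w(A_i,y_i)\le0]\le v_i\le\mathbb 1[\mu_w(A_i,y_i)\le\theta\,\omega(A_i)]\qquad\text{for all } i .$$

*Proof sketch.* Each pooled feature is a difference of convex functions of the $P$ direction parameters, of size proportional to $\omega(A)$. For a fixed architecture and fixed $n$, these convex functions are all affine up to error $1/\kappa$ on each of $O(\kappa^{P/2})$ cells. Within a cell we count sign patterns of polynomials, at a cost independent of $\kappa$.

This leads to our main bound.

**Theorem 2.** Fix $\theta>0$, $\delta\in(0,1)$ and $m\ge2$. With probability at least $1-\delta$, for every $\kappa\ge3$ and every $w$ with $\sqrt{\mathcal W_1}\le\kappa\theta$,

$$
m\cdot\mathrm{kl}_+\Big(\mathcal L_S^\theta\,\Big\|\,\mathcal L_{\mathcal D}-\frac2m\Big)\le\frac P2\ln\kappa+\ln\frac1\delta+O\big(P'(L\ln\bar h+\ln m)+\ln\ln\kappa\big).
$$

The implied constant is absolute.

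### 4.4 Optimality

Assume that the output on a disjoint union of copies of a hypergraph is the average of the outputs on the copies. This holds for all models in Sections 4.5 and 4.6.

Fix any $\mathcal G$ with $\omega(\mathcal G)>0$, and normalize by setting

$$\mathcal W_1\le1,\qquad \gamma=\omega(\mathcal G)/\kappa .$$

An input is *admissible* if it consists of disjoint copies of $\mathcal G$ with features of norm at most one. A distribution is admissible if its inputs are. By (3), Theorems 1 and 2 apply to such distributions with $\theta=1/\kappa$.

**Definition 2 (Memory).** An $(n,q)$-memory consists of weights $w_a$ with $\mathcal W_1\le1$, indexed by $a\in[q]^n$, and admissible inputs $A_{j,g}$, indexed by $j\in[n]$ and $g:[q]\to\{\pm1\}$. For all $a,j,g$ we require

$$f_{w_a}(A_{j,g})=(s,-s,0,\dots,0)\quad\text{for some $s$ with }g(a_j)\,s>\gamma .$$

In words, the weights store $n$ symbols, and an input can evaluate any Boolean function of any one symbol.

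**Lemma 3.**

(i) An $(n,q)$-memory exists if $n\le d-2$ and $14q^2\sqrt n\le\kappa$.

(ii) A $(P,q)$-memory exists if $q\le c\sqrt\kappa$, where $c>0$ depends only on $d_0,\dots,d_L$.

*Proof sketch.* For (ii), we find a path in feature space along which the network has $P$ kinks that the weights can move independently. A second difference along the path evaluates any function of the position of one kink. It takes $O(q)$ copies of $\mathcal G$ and gives an output of order $\omega(\mathcal G)/q^2$. Pooling allows only nonnegative coefficients, so we add a background that is the same for all inputs and choose the readout orthogonal to it.

Fix $0\le\ell_0<\ell_1<1$. Call a sample *misleading* if some $w$ with $\mathcal W_1\le1$ has $\mathcal L_{S,\gamma}\le\ell_0$ and $\mathcal L_{\mathcal D}\ge\ell_1$.

**Theorem 3.** Fix the architecture, $\ell_0$, $\ell_1$ and $\epsilon\in(0,1)$, and let

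$$m^*=\frac{P\ln\kappa}{2\,\mathrm{kl}(\ell_0\|\ell_1)} .$$

The following hold for all $\kappa$ above a threshold that does not depend on $\mathcal G$.

(a) If $m\ge(1+\epsilon)m^*$, then under every admissible distribution the sample is misleading with probability at most $\epsilon$.

(b) If $m=\lfloor(1-\epsilon)m^*\rfloor$, then under some admissible distribution it is misleading with probability at least $1-\epsilon$.

The same quantity governs arbitrary learning algorithms. For $C=2$, consider the admissible distributions on which some $w$ with $\mathcal W_1\le1$ has $\mu_w>\gamma$ almost surely. Let $\mathcal R(m,\kappa)$ be the infimum, over randomized learners, of the worst expected error on these distributions after $m$ examples.

**Theorem 4.** For a fixed architecture, as $\kappa\to\infty$ with $\ln m=o(\ln\kappa)$,

$$\mathcal R(m,\kappa)=(1+o(1))\min\Big\{\frac12,\ \frac{P\log_2\kappa}{4m}\Big\}.$$

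When the feature dimension grows with $\kappa$, the quadratic regime of Theorem 1 is also unavoidable.

**Proposition 1.** There is an absolute $c>0$ with the following property. If $d\ge3$, $\kappa\ge56$ and $m\le c\,d\ln(1+\kappa^2/d)$, then under some admissible distribution every sample is misleading for $(\ell_0,\ell_1)=(0,\frac12)$.

**Remark 1.** For fixed $L$ and $h$, Theorem 1 has $\mathcal C=O\big(d\ln(1+\kappa^2\ln m/d)\big)$. Proposition 1 matches this up to a constant and the inner factor $\ln m$. In particular, no bound that is independent of $d$ can lower the exponent in $\omega(\mathcal G)^2$.

### 4.5 UniGCN

Let $\mathbf 1_e$ be the indicator vector of a hyperedge $e$. Put $\nu_i=|\mathcal N_i|+1$, and let $\nu_e$ be the mean of $\nu_i$ over $e$. A propagation step in [29] maps $H$ to $F\sigma(EHW)$, where

$$E=\sum_e\nu_e^{-1/2}\mathbf 1_e\mathbf 1_e^\top,\qquad F[i,j]=\frac{\mathbb 1[j\in\mathcal N_i]}{\sqrt{\nu_j}} .$$

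With the mean readout, this is (2) with $T_1=E$, $T_2=\dots=T_L=EF$ and $T_{L+1}=\frac1N\mathbf 1^\top F$.

**Lemma 4.** For this model,

$$\omega(\mathcal G)\le\Big(\frac{D}{D+1}\,RM\Big)^L .$$

Equality holds if every hyperedge has size $M$ and every node has $D$ neighbors and lies in $R$ hyperedges.

Combining Lemma 4 with (3), Theorems 1 and 2, and Pinsker's inequality gives the replacement for (1).

**Corollary 1.** Suppose that all inputs have statistics at most $R,M$ and features of norm at most $B$. Put $\kappa=\max\{3,\,B(RM)^L\sqrt{\mathcal W_1}/\gamma\}$. For $m\ge8$, each of the following holds with probability at least $1-\delta$, simultaneously for all UniGCN weights with nonzero layers:

$$
\mathcal L_{\mathcal D}\le\mathcal L_{S,\gamma}+\frac2m+\sqrt{\frac{\frac P2\ln\kappa+\ln\frac1\delta+O\big(P'(L\ln\bar h+\ln m)+\ln\ln\kappa\big)}{2m}},
$$

$$
\mathcal L_{\mathcal D}\le\mathcal L_{S,\gamma}+O\left(\sqrt{\frac{LB^2(h+\ln m)(RM)^{2L}\mathcal W_1\mathcal W_2}{\gamma^2m}+\frac{\ln(m/\delta)}m}\right).
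$$

In the first bound, the leading contribution of the hypergraph is $\frac12PL\ln(RM)$. Theorem 3 and the equality case of Lemma 4 show that this is exact as $RM\to\infty$, for instance along complete uniform hypergraphs.

**Remark 2.** The propagation rule of Huang and Yang [17], with mean aggregation inside hyperedges, differs from the one above. There $\nu_i$ is the number of hyperedges through $i$, $\nu_e$ is again the mean over $e$, and

$$T_l=T=\operatorname{diag}(\nu_i)^{-1/2}\sum_e\frac{\mathbf 1_e\mathbf 1_e^\top}{|e|\sqrt{\nu_e}}\qquad(l\le L).$$

Cauchy–Schwarz, first within each hyperedge and then across hyperedges, gives

$$y^\top Tx\le\sum_e\Big(\sum_{i\in e}\frac{y_i^2}{\nu_i}\Big)^{1/2}\Big(\sum_{i\in e}\frac{x_i^2}{\nu_i}\Big)^{1/2}\le\|y\|\|x\| .$$

Hence $\omega(\mathcal G)=\frac1N\mathbf 1^\top T^L\mathbf 1\le1$. For this rule, Corollary 1 holds with $RM$ replaced by $1$.

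**Remark 3.** As a statement about all weights simultaneously, (1) is false with the exponent $L$. Let $\mathcal G$ consist of the four triples on four nodes. Then $DRM=27$ and $\omega(\mathcal G)=(27/4)^L$.

Take $m=L$, $h=2$, $d=2L+2$ and $\kappa=56\sqrt{2L}$. Lemma 3(i) gives a $(2L,2)$-memory. As in the proof of Proposition 1, every sample then admits weights with $\mathcal L_{S,\gamma}=0$ and $\mathcal L_{\mathcal D}\ge\frac12$. However, $(DRM)^L/\gamma^2=\kappa^2(16/27)^L$ and $\mathcal W_2\le2(L+1)$, so the last term of (1) tends to zero.

### 4.6 AllDeepSets and M-IGN

A step of AllDeepSets consists of four layers of the form (2). Two of them have $T_l=I$. The other two add incident nodes to each hyperedge and incident hyperedges to each node. Multiplying the largest row sums gives $\omega(\mathcal G)\le((R+1)(M+1))^L$ after $L$ steps. Theorems 1–4 apply with $4L$ hidden layers.

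The M-IGN of [29] has $L+2$ ReLU layers followed by a mean, so it is (2) with an identity readout matrix. Each hyperedge meets at most $RM$ hyperedges, which gives $\omega(\mathcal G)\le M(RM+2)^{L+1}$. Theorems 1 and 2 apply.

### 4.7 Discussion

Table 1 compares how the structure enters each complexity term. For a single nonnegative propagation matrix $T$ and the mean readout,

$$\omega(\mathcal G)^2\le\tfrac1N\|T^L\mathbf 1\|^2\le\|T\|^{2L}.$$

**Table 1.** Dependence on the structure, with the architecture, weights and margin fixed.

| Bound | Structural term |
|---|---|
| Wang et al. [29], corrected exponent | factor $(DRM)^{2L}$ |
| Ju et al. [18], Sun and Lin [28], for graphs | factor $\lVert T\rVert^{2L}$ |
| Yi [31], for graphs | factor $\frac1N\lVert T^L\mathbf 1\rVert^2$ |
| Theorem 1 | factor at most $\omega(\mathcal G)^2$, optimal for unrestricted $d$ |
| Theorem 2 | summand $\frac P2\ln\omega(\mathcal G)$, with optimal coefficient |

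For a sense of scale, one experiment in [29] has $D=166$, $R=M=20$ and $L=6$. There $(DRM)^L$ exceeds $10^{28}$, while $\frac12L\ln(RM)$ is below $18$.

## 5 Conclusion and Further Discussions

For a fixed ReLU architecture, each degree of freedom in the direction of a hidden neuron costs $(\frac12+o(1))\ln\kappa$. The hypergraph affects this cost only through its walk mass.

**Future works.** The lower bounds in Theorems 3 and 4 are asymptotic, and we have not estimated the constant in Lemma 3(ii). They use $O(\sqrt\kappa)$ copies of $\mathcal G$, so a limit on the number of nodes can lower the complexity. We do not claim that the lower-order terms of Theorem 2 are optimal. Attention, and the products and row normalization of T-MPHN, fall outside (2) and are not covered.

# Appendix

## A Standard Tools

**Fact 1 (PAC-Bayes [23, 26]).** Fix a $\{0,1\}$-valued loss, a prior $\Pi$ and $m\ge8$. With probability at least $1-\delta$, the empirical and true losses of every posterior $Q$ satisfy

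$$m\,\mathrm{kl}(\hat\ell(Q)\|\ell(Q))\le\mathrm{KL}(Q\|\Pi)+\ln(2\sqrt m/\delta).$$

Moreover, $\mathrm{kl}(a\|b)\le t$ implies $b\le a+\sqrt{2at}+2t$ [10].

**Fact 2 ([16, Theorems 1 and 4]).** Draw $m$ values without replacement from a $\{0,1\}$-valued population of mean $b$. For $a<b$, their mean is at most $a$ with probability at most $e^{-m\,\mathrm{kl}(a\|b)}$.

**Fact 3 ([12, 30]).** A family of $s\ge k$ polynomials of degree at most two in $k$ variables has at most $(16es/k)^k$ sign patterns in $\{-,0,+\}^s$. Repeating each polynomial $k$ times gives the bound $(16es)^k$ for every $s\ge1$.

**Fact 4 ([7, Theorem 11.1.4]).** We have $\Pr(\mathrm{Bin}(n,b)=k)\ge e^{-n\,\mathrm{kl}(k/n\|b)}/(n+1)$.

**Fact 5 (One-inclusion prediction).** Suppose a class of partially defined binary classifiers realizes at most $s$ complete labelings on any $m+1$ inputs. Then some randomized learner has expected error at most $\frac{\log_2s}{2(m+1)}$ on every realizable distribution.

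Indeed, the randomized one-inclusion predictor [15] has error at most $\rho/(m+1)$ when all subgraphs of the one-inclusion graphs have at most $\rho$ edges per vertex. See [1, 21] for its use with partial classifiers. A subgraph of the Boolean cube with $k$ vertices has at most $\frac k2\log_2k$ edges [4], so $\rho\le\frac12\log_2s$.

## B Proofs

### B.1 Proof of Lemma 1

Write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. Let $g$ be standard Gaussian in $\mathbb R^k$, and put $\phi(t)=\mathbb E\|y+\sqrt t g\|^p$ for a fixed $y$. The heat equation and Hölder's inequality give

$$\phi'(t)=\tfrac p2(k+p-2)\,\mathbb E\|y+\sqrt tg\|^{p-2}\le\tfrac p2(k+p)\,\phi(t)^{1-2/p}.$$

Hence $\phi(t)^{2/p}\le\|y\|^2+(k+p)t$. If a random pair $(Y,s)$ is independent of $g$, then conditioning and Minkowski's inequality in $L^{p/2}$ yield

$$\|Y+sg\|_{L^p}^2\le\|Y\|_{L^p}^2+(k+p)\|s\|_{L^p}^2. \tag{4}$$

Treat the readout as layer $L+1$ with the identity activation, and mark perturbed quantities by a hat. Put $a_0=|X|$, $a_l=\|W^{(l)}\|T_la_{l-1}$ and $\pi_l=\prod_{k\le l}(1+\eta_k)$. We claim that every row $i$ satisfies

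$$\|\hat H^{(l)}_i\|_{L^p}^2\le\pi_l\,a_l[i]^2,\qquad\|\hat H_i^{(l)}-H_i^{(l)}\|_{L^p}^2\le(\pi_l-1)\,a_l[i]^2 .$$

This is clear for $l=0$. For the inductive step, let $x$ and $\hat x$ be row $i$ of $T_lH^{(l-1)}$ and $T_l\hat H^{(l-1)}$, and put $b=(T_la_{l-1})[i]$. Since $T_l$ is nonnegative, Minkowski's inequality gives

$$\|\hat x\|_{L^p}^2\le\pi_{l-1}b^2,\qquad \|\hat x-x\|_{L^p}^2\le(\pi_{l-1}-1)b^2 .$$

Given $\hat x$, the noise in layer $l$ adds $\tau_l\|\hat x\|g$ to $\hat xW^{(l)}$, with $g$ standard Gaussian in $\mathbb R^{d_l}$. Apply (4) with $Y=\hat xW^{(l)}$ and with $Y=(\hat x-x)W^{(l)}$. The resulting bounds are

$$(1+\eta_l)\pi_{l-1}a_l[i]^2\qquad\text{and}\qquad(\pi_{l-1}-1+\eta_l\pi_{l-1})a_l[i]^2 .$$

These are the claimed values, and applying $\sigma$ increases neither norm. Finally, $a_{L+1}=\omega(A)\sqrt{\mathcal W_1}$. ∎

### B.2 Proof of Theorem 1

Dividing $W^{(L+1)}$ by $\theta$, we may assume $\theta=1$. If $\kappa<\frac12$, then $\mu_w\le2\|f_w(A)\|\le\omega(A)$, so $\mathcal L_S^\theta=1$ and there is nothing to prove. Assume $\kappa\ge\frac12$, and put $p=\ln m$ and $n_l=d_{l-1}d_l$.

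**The prior.** For integer vectors $j$ and $k$, let $\Pi_{j,k}$ give the entries of layer $l$ independent centered Gaussian laws of variance $2^{j_l}(1+2^{k_l}/n_l)$. Since $\sum_{i\in\mathbb Z}(1+|i|)^{-2}<3$, there is a mixture $\Pi$ in which $\Pi_{j,k}$ has weight at least $\prod_l\big(3(1+|j_l|)(1+|k_l|)\big)^{-2}$. Apply Fact 1 to this prior and the loss $\mathbb 1[\mu\le\omega(A)/2]$.

**The posterior.** Given $w$ and $\alpha$, put $y_l=240\kappa^2(d_l+p)r_l/\alpha_l$. Choose integers $j_l,k_l$ with

$$\frac{\|W^{(l)}\|_F^2}{2y_l}<2^{j_l}\le\frac{\|W^{(l)}\|_F^2}{y_l},\qquad 2y_l\le2^{k_l}<4y_l .$$

Let $Q$ be the law of $w+u$ with $\tau_l^2=2^{j_l}$. Then $\sum_l\eta_l\le1/(240\kappa^2)\le1$, and so

$$\prod_l(1+\eta_l)-1\le\frac1{120\kappa^2}<\frac1{(4e\kappa)^2}.$$

By Lemma 1 and Markov's inequality, on each input the output moves by more than $\omega(A)/4$ with probability at most $e^{-p}=1/m$. Otherwise the margin moves by at most $\omega(A)/2$. Therefore

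$$\ell(Q)\ge\mathcal L_{\mathcal D}-1/m,\qquad\hat\ell(Q)\le\mathcal L_S^\theta+1/m. \tag{5}$$

**The divergence.** Since $\|W^{(l)}\|_F^2/\tau_l^2\le2^{k_l}$, the formula for Gaussian laws gives

$$\mathrm{KL}(Q\|\Pi_{j,k})\le\sum_l\frac{n_l}2\ln\Big(1+\frac{4y_l}{n_l}\Big).$$

Passing from $\Pi_{j,k}$ to $\Pi$ adds at most the negative logarithm of the mixture weight. We have $|j_l|\le1+\log_2y_l+2\big|\log_2\|W^{(l)}\|\big|$ and $\|W^{(L+1)}\|=\kappa/\prod_{l\le L}\|W^{(l)}\|$. The added term is thus $O(\Lambda+\sum_l\ln(1+y_l))$.

Now use $\ln(1+y)\le n\ln(1+y/n)$ for $n\ge1$, and $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$. For a nearly optimal $\alpha$, we obtain $\mathrm{KL}(Q\|\Pi)=O(\mathcal C+\Lambda)$. Fact 1 and (5) give the bound.

The estimate on $\mathcal C$ follows from $\alpha_l=1/(L+1)$ and $\ln(1+x)\le x$. For ReLU, rescale the hidden matrices to norm one and compensate in the readout. This preserves $f_w$, $\kappa$ and every $r_l$, and makes $\Lambda=0$. ∎

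### B.3 Proof of Lemma 2

An input with $\omega(A_i)=0$ has margin zero for all weights. We set $v_i=1$ for such inputs and discard them.

**Step 1: normalization.** Starting from $s_0=\mathbf 1$, write

$$\operatorname{diag}(s_{l-1})W^{(l)}=\tilde W^{(l)}\operatorname{diag}(s_l)\qquad(l\le L),$$

where $s_l\ge0$ and every column of $\tilde W^{(l)}$ has maximum norm one. A zero column receives scale zero and an arbitrary direction. Note that $\|s_l\|_\infty\le\|s_{l-1}\|_\infty\|W^{(l)}\|$.

Let $\tilde H^{(l)}$ be the representations computed with the matrices $\tilde W^{(l)}$. By homogeneity,

$$f_w(A)=T_{L+1}\tilde H^{(L)}V,\qquad V=\operatorname{diag}(s_L)W^{(L+1)},$$

and the entries of $V$ are at most $\kappa\theta$ in absolute value.

In each column of each $\tilde W^{(l)}$, fix the position and the sign of an entry equal to $\pm1$. There are at most $(2\bar h)^P$ such choices, which we call charts. Within a chart, the remaining entries form a point $\xi\in[-1,1]^P$.

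**Step 2: differences of convex functions.** Say that a function on $[-1,1]^P$ has *size* $K$ if it equals $u-v$, where $u$ and $v$ are convex, $K$-Lipschitz and bounded by $K$ in absolute value. Three rules hold.

1. Sizes add under sums and scale under scalar multiples.
2. The ReLU preserves size, because $\sigma(u-v)=\max(u,v)-v$.
3. Multiplication by a coordinate $x$ of $\xi$ multiplies the size by at most $12$.

For the third rule, take $K=1$ and add one to both $u$ and $v$. Then $u$, $v$ and $y=x+1$ take values in $[0,2]$, and

$$x(u-v)=\Big[\tfrac12(y+u)^2+\tfrac12v^2+v\Big]-\Big[\tfrac12(y+v)^2+\tfrac12u^2+u\Big].$$

Squares of nonnegative convex functions are convex. Each bracket is therefore convex, and it is at most $12$ and $11$-Lipschitz.

By induction, every entry in row $i$ of $\tilde H^{(l)}$ has size $(12\bar h)^l(T_l\cdots T_1|X|)[i]$. Hence every coordinate of

$$G_i(\xi)=T_{L+1}\tilde H^{(L)}(A_i)/\omega(A_i)$$

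has size $K=(12\bar h)^L$.

**Step 3: cells.** List the convex parts of all these coordinates as $u_1,\dots,u_s$, with $s=2nd_L$. At each $\xi$ choose subgradients $\partial u_k(\xi)$ of norm at most $K$, and put $\Phi(\xi)=\frac1{sK}\sum_k\partial u_k(\xi)$.

Let $\rho=(sKPd_L\kappa)^{-1/2}$, and partition $[-2,2]^P$ into at most $(5/\rho)^P$ cubes of side at most $\rho$. A cell is the preimage of a cube under the map $\xi\mapsto\xi+\Phi(\xi)$. For $\xi,\xi'$ in the same cell and every $k$,

$$
\begin{aligned}
0\le u_k(\xi)-u_k(\xi')-\langle\partial u_k(\xi'),\xi-\xi'\rangle
&\le\langle\partial u_k(\xi)-\partial u_k(\xi'),\xi-\xi'\rangle\\
&\le sK\,\langle\Phi(\xi)-\Phi(\xi'),\xi-\xi'\rangle\\
&\le\frac{sKP\rho^2}4=\frac1{4d_L\kappa}.
\end{aligned}
$$

The second line holds because the corresponding terms for the other indices are nonnegative. The third uses $\langle a,b\rangle\le\|a+b\|^2/4$.

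Fix one $\xi'$ in each nonempty cell. We obtain affine maps $\bar G_i$, depending only on the chart and the cell, that approximate $G_i$ on the cell within $1/(4d_L\kappa)$ in every coordinate.

**Step 4: counting.** The vector $\omega(A_i)\bar G_i(\xi)V$ differs from $f_w(A_i)$ by at most $\theta\omega(A_i)/4$ in every coordinate. Its margin $\bar\mu_i$ is therefore within $\theta\omega(A_i)/2$ of $\mu_w(A_i,y_i)$. It follows that $v_i=\mathbb 1[\bar\mu_i\le\theta\omega(A_i)/2]$ satisfies the required inequalities.

For a given chart and cell, $v$ is determined by the signs of at most $nC$ quadratic polynomials in the $P'$ variables $(\xi,V)$. By Fact 3,

$$|\mathcal V|\le(2\bar h)^P\,\big(50\,n\,d_L^2KP\kappa\big)^{P/2}\,(16enC)^{P'} .$$

Taking logarithms and using $P\le L\bar h^2$ completes the proof. ∎

### B.4 Proof of Theorem 2

First fix $\kappa$ and $t>0$. Let $\mathcal E$ be the event that some $w$ with $\sqrt{\mathcal W_1}\le\kappa\theta$ satisfies

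$$m\,\mathrm{kl}_+(\mathcal L_S^\theta\|\mathcal L_{\mathcal D}-2/m)>t .$$

Draw an independent sample $S'$ of size $m^2$. Let $\mathcal V$ be the set given by Lemma 2 for the combined sample, chosen without regard to which points belong to $S$. Let $V_*$ be the lemma's bound on $|\mathcal V|$.

On $\mathcal E$, fix a witness $w$. By Chebyshev's inequality, with probability at least $3/4$ its error on $S'$ is at least $\mathcal L_{\mathcal D}-1/m$. In that case the vector $v\in\mathcal V$ associated with $w$ has overall mean

$$\bar v\ge\frac m{m+1}\Big(\mathcal L_{\mathcal D}-\frac1m\Big)\ge\mathcal L_{\mathcal D}-\frac2m,$$

while its mean $\bar v_S$ on $S$ is at most $\mathcal L_S^\theta$. Hence $m\,\mathrm{kl}_+(\bar v_S\|\bar v)>t$.

Given the combined sample, $S$ is a uniformly random subset of size $m$. By Fact 2, the last inequality has probability at most $e^{-t}$ for each fixed $v$. Thus $\Pr(\mathcal E)\le\frac43V_*e^{-t}$.

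Apply this to $\kappa=2^k$ with failure probability $\delta/(k(k+1))$, for every $k\ge1$. Rounding a general $\kappa$ up to a power of two proves the theorem. ∎

### B.5 Proof of Lemma 3

Let $\Gamma(x;w)=\sigma(\cdots\sigma(xW^{(1)})\cdots W^{(L)})$. Take $k$ copies of $\mathcal G$, and give every feature row of copy $i$ the value $x_i$. Homogeneity and the nonnegativity of the $T_l$ show that the output is

$$\frac{\omega(\mathcal G)}k\sum_{i=1}^k\Gamma(x_i;w)\,W^{(L+1)}. \tag{6}$$

#### Part (i)

All entries not specified below are zero. The first two columns of $W^{(1)}$ are $(a/q,-1,0)/\sqrt n$ and $(a/q,0,-1)/\sqrt n$, so that $\|W^{(1)}\|\le2$. The other hidden layers copy the first two channels. The readout has leading block $\frac14\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, of norm $\frac12$. Thus $\mathcal W_1\le1$.

For $x=(e_j,\frac{i-1}q,\frac iq)/\sqrt3$, the first coordinate of $\Gamma(x;w)W^{(L+1)}$ equals $\mathbb 1[a_j\ge i]/(4q\sqrt{3n})$. Exchanging the last two entries of $x$ reverses its sign.

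Set $g(0)=0$ and use $q$ copies. Give copy $i$ this feature, multiplied by $|g(i)-g(i-1)|/2$, with the exchange made when $g(i)<g(i-1)$. The sum in (6) telescopes, and the first output is

$$\frac{\omega(\mathcal G)\,g(a_j)}{8\sqrt{3n}\,q^2}.$$

Since $8\sqrt3<14$, this is an $(n,q)$-memory.

#### Part (ii)

**Step 1: a path with many kinks.** Call a polygonal path in $\mathbb R^k$ *good* if it is entrywise nonnegative, never zero, and spans $\mathbb R^k$. Let $x:[0,1]\to\mathbb R^d$ be the polygonal path through $e_1,\dots,e_d$. It is good and lies in the unit ball. Let $E_0$ be its set of breakpoints, including $0$ and $1$.

Put $\Gamma_0=x$ and $\Gamma_l=\sigma(\Gamma_{l-1}W^{(l)})$. A *zero* of a neuron is a time at which its pre-activation vanishes. Let $E_l$ consist of $E_{l-1}$ and the zeros in layer $l$. We choose the layers in turn so that:

- (a) $\Gamma_l$ is good;
- (b) the zeros in layer $l$ are finitely many, have nonzero slope, avoid $E_{l-1}$, and are distinct for distinct neurons;
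- (c) each neuron in layer $l$ has $d_{l-1}-1$ zeros at which the vectors $\Gamma_{l-1}(t)$ are linearly independent.

Let $p_0,\dots,p_s$ be the values of $\Gamma_{l-1}$ on $E_{l-1}$, in order. The path is affine between consecutive points of $E_{l-1}$. Define

$$I=\{i\ge1:p_i\notin\operatorname{span}(p_0,\dots,p_{i-1})\},$$

so that $|I|=d_{l-1}-1$. Let $\mathcal O$ be the set of $u$ such that $\langle u,p_i\rangle\ne0$ for all $i$, and $\langle u,p_{i-1}\rangle\langle u,p_i\rangle<0$ for $i\in I$. This set is open and symmetric.

It is also nonempty. Prescribe $\langle u,p_0\rangle=1$, and then prescribe $\langle u,p_i\rangle$ for $i\in I$ in increasing order. At each step take the required sign, and avoid the finitely many values that make $u$ vanish on a vertex that has just entered the span.

A neuron with weights in $\mathcal O$ has finitely many zeros, all outside $E_{l-1}$ and all with nonzero slope. Its zeros on the segments $[p_{i-1},p_i]$ with $i\in I$ give (c), since each lies outside the span of the earlier vertices.

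Consider the tuples of columns $(u_1,\dots,u_{d_l})\in\mathcal O^{d_l}$ for which $u_1+u_2$ is entrywise positive. They form an open set. It is nonempty, as we may take $u_1=u+\epsilon\mathbf 1$ and $u_2=-u+\epsilon\mathbf 1$ with $u\in\mathcal O$ and $\epsilon$ small. For such a tuple, $\Gamma_l$ never vanishes.

A segment that contains a zero has linearly independent endpoints, because these are nonnegative and some functional takes opposite signs on them. A common zero of neurons $c\ne c'$ on that segment forces

$$\langle u_c,p_{i-1}\rangle\langle u_{c'},p_i\rangle=\langle u_c,p_i\rangle\langle u_{c'},p_{i-1}\rangle,$$

which is a nontrivial polynomial equation. A generic tuple therefore satisfies (b). Each coordinate of $\Gamma_l$ then has a kink at a time where all the others are differentiable. The coordinates are thus linearly independent functions, which gives (a).

Call the resulting hidden weights $w^*$, and let $t_1,\dots,t_P$ be the zeros selected in (c).

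**Step 2: moving the kinks independently.** Suppose $t_j$ belongs to neuron $c$ of layer $l$. By (b), $t_j\notin E_0$ and no other neuron of any layer vanishes at $t_j$. So there is an open interval $I_j\ni t_j$ on which $x$ is affine and, for all $w$ near $w^*$, the other neurons keep their signs.

On $I_j$, the pre-activation of our neuron is $\beta_j(w)(t-z_j(w))$, where $\beta_j\ne0$ and $z_j$ are smooth in $w$. Consequently,

$$\Gamma(x(t);w)=(\text{affine in }t)+(t-z_j(w))_+\,J_j(w)\qquad(t\in I_j), \tag{7}$$

where

$$J_j(w)=|\beta_j(w)|\,e_c^\top W^{(l+1)}D_{l+1}\cdots W^{(L)}D_L .$$

Here the $D_k$ are fixed diagonal $0/1$ matrices recording the active neurons, and they are nonzero by (a).

The function $z_j$ depends only on the earlier layers and on the neuron's own column. At $w^*$, its gradient in that column is $-\Gamma_{l-1}(t_j)/\beta_j$. The Jacobian of $z=(z_1,\dots,z_P)$ is therefore block triangular, and by (c) it has rank $P$.

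The matrix product in $J_j$ is a nonzero polynomial map of the weights, as all-ones matrices show. After an arbitrarily small change of $w^*$, we may assume that $J_j(w^*)\ne0$ for all $j$. A small change preserves (7), the rank of the Jacobian and the goodness of $\Gamma_L$. We reset $t_j=z_j(w^*)$.

**Step 3: the readout.** Since $\Gamma_L$ spans a space of dimension at least two, the vectors $v$ for which $\langle v,\Gamma_L(\cdot)\rangle$ takes both signs form a nonempty open cone. Choose a unit vector $v^*$ in this cone with $\langle v^*,J_j(w^*)\rangle\ne0$ for all $j$, and let $\chi_j$ be the sign of this inner product. Choose $t_0$ with $\langle v^*,\Gamma_L(t_0)\rangle=0$.

For $b\ne0$, let $v(b)$ be the orthogonal projection of $v^*$ onto $b^\perp$. It is continuous at $b=\Gamma_L(t_0)\neq0$, where it equals $v^*$. Hence there are a bounded neighborhood $\mathcal U$ of $w^*$, on which (7) holds, and constants $\epsilon,c_1>0$ such that

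$$\chi_j\langle v(b),J_j(w)\rangle\ge c_1\quad\text{for all } j,\ \text{whenever } w\in\mathcal U\text{ and }\|b-\Gamma(x(t_0);w)\|\le\epsilon. \tag{8}$$

Because $z$ is a submersion at $w^*$, there is $\rho>0$ with $\prod_j[t_j,t_j+\rho]\subseteq z(\mathcal U)$ and $[t_j,t_j+\rho]\subset I_j$. Choose $\lambda\in(0,\frac18]$ so that $4\lambda\|\Gamma(x(t);w)\|\le\epsilon$ for all $t$ and all $w\in\mathcal U$. None of these constants depends on $q$ or on $\mathcal G$.

**Step 4: the memory.** Put $\Delta=\rho/(q+1)$, $n_0=P(q+2)$, and $t_{k,i}=t_k+i\Delta$ for $k\in[P]$ and $0\le i\le q+1$.

Given $a\in[q]^P$, choose hidden weights $w\in\mathcal U$ with $z_k(w)=t_{k,a_k}$ for all $k$. Define

$$b=\Gamma(x(t_0);w)+\frac{4\lambda}{n_0}\sum_{k,i}\Gamma(x(t_{k,i});w),$$

and give the readout the columns $v(b),-v(b),0,\dots,0$. By the choice of $\lambda$, (8) applies to this $b$.

Given $(j,g)$, extend $g$ by zero to $\mathbb Z$ and put $g''(i)=g(i-1)-2g(i)+g(i+1)$. This is supported on $\{0,\dots,q+1\}$, and $|g''|\le4$. The input $A_{j,g}$ has $2n_0$ copies of $\mathcal G$. Half of them carry the feature $x(t_0)$. The others are indexed by $(k,i)$ and carry

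$$\lambda\big(4+\mathbb 1[k=j]\,\chi_j\,g''(i)\big)\,x(t_{k,i}).$$

The scalar factors lie in $[0,1]$, so the input is admissible and homogeneity applies.

Summation by parts shows that $g''$ annihilates affine functions of $i$, and that $\sum_ig''(i)(i-a_j)_+=g(a_j)$. By (7), the pooled representation in (6) equals

$$\frac{\omega(\mathcal G)}2\Big(b+\frac{\lambda\Delta}{n_0}\,\chi_j\,g(a_j)\,J_j(w)\Big).$$

The readout annihilates $b$. By (8), the first output $s$ satisfies

$$g(a_j)\,s\ge\frac{\lambda\rho c_1\,\omega(\mathcal G)}{2P(q+1)(q+2)} .$$

Since $\mathcal U$ is bounded and $\|v(b)\|\le1$, dividing the readout by a constant makes $\mathcal W_1\le1$. Then $g(a_j)s>c^2\omega(\mathcal G)/q^2$ for some $c>0$ that depends only on the widths. This is at least $\gamma$ when $q\le c\sqrt\kappa$. ∎

### B.6 Proof of Theorem 3

**(a)** Apply Theorem 2 with $\theta=1/\kappa$ and $\delta=\epsilon$. Outside an event of probability $\epsilon$, a misleading sample forces

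$$m\,\mathrm{kl}_+(\ell_0\|\ell_1-2/m)\le\tfrac P2\ln\kappa+O(\ln m+\ln\ln\kappa),$$

where the constant depends on the architecture and on $\epsilon$. For large $\kappa$, this fails for every $m\ge(1+\epsilon)m^*$.

**(b)** Take the $(P,q)$-memory with $q=\lfloor c\sqrt\kappa\rfloor$. Draw $j$ uniformly from $[P]$, and let the values of $g$ be independent with $\Pr(g(i)=-1)=\ell_1$. Output $A_{j,g}$ with label $1$. The margin of $w_a$ exceeds $\gamma$ if $g(a_j)=1$, and is negative otherwise. Every $w_a$ therefore has true error exactly $\ell_1$.

Let $m_j$ be the number of examples with index $j$. With probability $1-o(1)$, all $m_j$ equal $(1+o(1))m/P$, so that

$$m_j\,\mathrm{kl}(\ell_0\|\ell_1)=(1-\epsilon+o(1))\ln q .$$

Condition on such indices. For fixed $j$, the numbers of errors made on these $m_j$ examples by the $q$ possible values of $a_j$ are independent $\mathrm{Bin}(m_j,\ell_1)$ variables. By Fact 4 with $k=\lfloor\ell_0m_j\rfloor$, each is at most $\ell_0m_j$ with probability at least $q^{-1+\epsilon-o(1)}$.

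With probability $1-o(1)$, every $j$ thus has a value of $a_j$ with at most $\ell_0m_j$ errors. The corresponding $w_a$ has $\mathcal L_{S,\gamma}\le\ell_0$. ∎

### B.7 Proof of Theorem 4

**Upper bound.** Regard each $w$ as a partial classifier, defined where one label has margin above $\gamma$. Apply Lemma 2 with $\theta=1/\kappa$ to any $m+1$ admissible inputs, all labeled $1$. If $w$ is defined on all of them, its labeling is determined by its vector $v$. There are thus at most $|\mathcal V|$ complete labelings, and $\log_2|\mathcal V|\le(\frac P2+o(1))\log_2\kappa$. Fact 5 gives the second term of the minimum, and random guessing gives the first.

**Lower bound.** Fix $\epsilon\in(0,1)$, take the $(P,q)$-memory with $q=\lfloor c\sqrt\kappa\rfloor$, and set

$$\beta=\min\{1,\,(1-\epsilon)P\log_2q/m\}.$$

Choose a target $a\in[q]^P$ uniformly. With probability $\beta$, an example is $A_{j,g}$ for uniform $j$ and $g$, labeled $1$ if $g(a_j)=1$ and $2$ otherwise. With the remaining probability, it is $A_{1,g}$ with $g\equiv1$, labeled $1$. The weights $w_a$ have margin above $\gamma$ on this distribution. Revealing $j$, $g$ and the type of each example can only help the learner.

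By Chebyshev's inequality, with probability $1-o(1)$ each index $j$ occurs in $m_j\le(1-\epsilon/2)\log_2q$ examples of the first type. Given $m_j$, the number $s_j$ of values of $a_j$ consistent with the sample has law $1+\mathrm{Bin}(q-1,2^{-m_j})$. Hence $s_j\to\infty$ in probability.

The posterior of $a_j$ is uniform on these $s_j$ values. For a fresh uniform $g$, the posterior mean of $g(a_j)$ has expected absolute value at most $s_j^{-1/2}$. Every learner therefore has expected error at least $\beta(\frac12-o(1))$. Finally, $\log_2q=(\frac12+o(1))\log_2\kappa$, and $\epsilon$ is arbitrary. ∎

### B.8 Proof of Proposition 1

Put

$$n=\min\{d-2,\lfloor(\kappa/56)^2\rfloor\},\qquad b=\Big\lfloor\log_4\frac{\kappa}{14\sqrt n}\Big\rfloor\ge1 .$$

If $n=\lfloor(\kappa/56)^2\rfloor$, then $nb=\Omega(\kappa^2)$. Otherwise $n\ge d/3$ and $b=\Omega(\ln(1+\kappa^2/d))$. In both cases $nb=\Omega(d\ln(1+\kappa^2/d))$, so a suitable $c$ ensures $m\le nb/2$.

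Lemma 3(i) gives an $(n,2^b)$-memory. Consider the $nb$ inputs $A_{j,g}$ in which $g$ reads one binary digit of $a_j-1$. The weights $w_a$ realize every sign pattern on these inputs. Let $\mathcal D$ be uniform on them, with label $1$. For any sample, choose the pattern that is positive exactly on the observed inputs. Then $\mathcal L_{S,\gamma}=0$ and $\mathcal L_{\mathcal D}\ge\frac12$. ∎

### B.9 Proof of Lemma 4

We have $\omega(\mathcal G)=\frac1N\mathbf 1^\top(FE)^L\mathbf 1$. For every node $j$,

$$(\mathbf 1^\top F)[j]=\frac{|\mathcal N_j|}{\sqrt{\nu_j}}\le\frac D{D+1}\sqrt{\nu_j}.$$

Concavity of the square root gives $\sum_{i\in e}\sqrt{\nu_i}\le|e|\sqrt{\nu_e}$, and hence

$$\sum_i\sqrt{\nu_i}\,E[i,j]\le\sum_{e\ni j}|e|\le RM .$$

Thus $\mathbf 1^\top FE\le\frac D{D+1}RM\,\mathbf 1^\top$ entrywise. The matrices are nonnegative, so this inequality can be iterated $L$ times. Under the stated regularity conditions, every step is an equality. ∎
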